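# Self-Regularization of Dot-Product Kernels Ends at $d^{d/2}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barzilai and Shamir base their analysis of kernel regression on self-regularization: the tail of the spectrum acts like a ridge term and keeps the kernel matrix away from singularity. For dot-product kernels on the sphere, this picture is exact when the sample size $n$ is polynomial in the dimension $d$, while their bounds lose a power of $n$ when $d$ is fixed. We determine how much of that loss is real. We prove upper and lower bounds with the same leading constant for the smallest eigenvalue of every dot-product kernel matrix, for all $n\le d^{O(d)}$. Self-regularization survives well beyond exponential sample sizes and fails near $n=d^{d/2}$. At $n=(\kappa d)^{(d-1)/2}$, the worst concentration coefficient among tails of large effective rank tends to $\coth(1/(4e^2\kappa))$, and a Gaussian kernel attains it. For the neural tangent and Laplace kernels we find the smallest eigenvalue to leading order at every super-exponential sample size.

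## 1 Introduction

Kernel regression can generalize without a ridge term because the kernel supplies one. If the features are split into a head of size $k$ and a tail, the tail kernel matrix $\mathbf K_{>k}$ often behaves like $\mathrm{tr}(\Sigma_{>k})I$. Barzilai and Shamir (2023) call this *self-regularization*. They measure it by a *concentration coefficient* $\rho_{k,n}$, essentially the condition number of $\mathbf K_{>k}$. Their variance and bias bounds are those of the sub-Gaussian theory, multiplied by $\rho_{k,n}^2$ and $\rho_{k,n}^3$.

Their framework applies to any $n$ and $d$, but its two main applications look very different. When $n\asymp d^\tau$, they get $\rho_{k,n}=O(1)$. When $d$ is fixed and $\lambda_i\asymp i^{-1-a}$, they get $\rho_{k,n}=\tilde O(n^a)$. For the neural tangent kernel (NTK), $a=1/(d-1)$, so the factor $n^a$ becomes large once $n$ is more than exponential in $d$. It is natural to ask whether self-regularization really stops there, later, or never.

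We locate the transition and compute its shape. Our results are the following.

1. **The smallest eigenvalue of any dot-product kernel (Thm. 1).** It is the trace of the tail, with each degree discounted by its correlation across the closest pair of samples.
2. **The exact limit of self-regularization (Thm. 2).** At $n=(\kappa d)^{(d-1)/2}$, every tail of effective rank much larger than $n$ has $\rho_{k,n}\le\coth(1/(4e^2\kappa))+o(1)$. For a suitable Gaussian kernel, no choice of $k$ does better.
3. **Lower bounds for common kernels (Thm. 3).** The NTK, the Laplace kernel and the Gaussian process kernel (GPK) all lose self-regularization at this same sample size. For the NTK, the eigenvalue bound of Barzilai and Shamir can be improved by a factor of order $\min(n^{1/(d-1)},\sqrt d)$, and by no more.

Sec. 2 gives the setting and reviews earlier work. Secs. 3–5 state the three theorems, and Sec. 6 applies them to training time. All proofs are in the appendices.

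## 2 Preliminaries and Earlier Work

### 2.1 Problem Set-Up

The inputs $x_1,\dots,x_n$ are independent and uniform on $\mathbb S^{d-1}$. Let $N_\ell$ be the number of spherical harmonics of degree $\ell$, and let $N_{\le\ell}=N_0+\dots+N_\ell$. Let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$. A *dot-product kernel* is

$$K(x,x')=h(x^\top x')=\sum_{\ell\ge0}\hat\sigma_\ell P_\ell(x^\top x'),\qquad \hat\sigma_\ell\ge0,\quad \sum_\ell\hat\sigma_\ell<\infty .$$

Its covariance operator $\Sigma$ has eigenvalue $\sigma_\ell=\hat\sigma_\ell/N_\ell$ with multiplicity $N_\ell$. We list the harmonics by degree, and split the kernel and its matrix after the first $k$ of them: $\mathbf K=\mathbf K_{\le k}+\mathbf K_{>k}$. We call $k$ a *cut* if it does not split a degree.

Write $\mu_1\ge\mu_2\ge\cdots$ for the eigenvalues of a matrix. For a ridge parameter $\gamma\ge0$, the effective rank and the concentration coefficient are

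$$r_k=\frac{\mathrm{tr}(\Sigma_{>k})}{\|\Sigma_{>k}\|},\qquad \rho_{k,n}=\frac{n\|\Sigma_{>k}\|+\mu_1(\mathbf K_{>k})+n\gamma}{\mu_n(\mathbf K_{>k})+n\gamma}.$$

### 2.2 What Earlier Bounds Give

- **Independent features.** For independent sub-Gaussian features, $r_k\gg n$ makes the tail well conditioned (Bartlett et al., 2020; Tsigler and Bartlett, 2023). Spherical harmonics do not satisfy this assumption.

- **Polynomial sample sizes.** For $n\asymp d^\tau$ with $\tau\notin\mathbb N$, the degrees above $\tau$ contribute nearly a multiple of the identity (Ghorbani et al., 2021; Mei et al., 2022; Kaushik et al., 2025). This identifies the smallest eigenvalue of the NTK (Montanari and Zhong, 2022). For integer $\tau$, the bulk spectrum is known (Misiakiewicz, 2022; Lu and Yau, 2022), and Kogan et al. (2024) find spectral edges for inputs with independent coordinates. In these results the cutoff degree stays bounded. At our threshold it is of order $d^{3/2}$.

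- **General sample sizes.** At a cut $k'$, Theorem 1 of Barzilai and Shamir (2023) gives, with probability $1-\delta$,
$$\mu_n(\mathbf K)\ge\Big(1-\frac{n}{\delta\sqrt{R_{k'}}}\Big)\mathrm{tr}(\Sigma_{>k'}),\qquad R_{k'}=\frac{\mathrm{tr}(\Sigma_{>k'})^2}{\mathrm{tr}(\Sigma_{>k'}^2)}.\tag{1}$$
For polynomially decaying spectra, this discards about $n^2$ features where the independent model discards about $n$.

- **Separation bounds.** Ball (1992) and Narcowich and Ward (1991) control the smallest eigenvalue through the minimal distance between the points. Karhadkar et al. (2024) do so for the NTK. These bounds hold for arbitrary point sets and carry dimension-dependent factors, which hide the transition studied here.

To our knowledge, neither the threshold nor the leading order of $\mu_n(\mathbf K)$ at super-exponential sample sizes was known.

### 2.3 Further Notation

Throughout, $n,d\to\infty$ along a sequence, and the kernel may change along it unless we say it is fixed. "W.h.p." means with probability tending to one. We set

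$$Q=n^{1/(d-1)},\qquad \kappa=\frac{Q^2}{d},\qquad D=\lceil Q^4\log^2 n\rceil ,$$

so that $n=(\kappa d)^{(d-1)/2}$. We also set

$$m_\ell=P_\ell'(1)=\frac{\ell(\ell+d-2)}{d-1},\qquad t_n=\sqrt{1-Q^{-4}},\qquad g_\ell=1-t_n^{\,m_\ell}.$$

The number $t_n$ approximates the largest inner product in the sample (see Cai et al., 2013). Note that $Q^{-4}/2\le g_\ell\le m_\ell Q^{-4}$ for $\ell\ge1$.

## 3 The Smallest Eigenvalue of the Kernel Matrix

**Theorem 1.** *Fix $A>0$ and let $n\le d^{Ad}$. For any dot-product kernel, w.h.p.*

$$(1-o(1))\sum_{\ell:\,N_\ell\ge nD}\hat\sigma_\ell\, g_\ell\;\le\;\mu_n(\mathbf K)\;\le\;(1+o(1))\sum_{\ell:\,N_{\le\ell}>n/D}\hat\sigma_\ell\, g_\ell .$$

The two sums differ only in where they start. If $n\asymp d^\tau$ with $\tau\notin\mathbb N$, both start at $\lceil\tau\rceil$ and $g_\ell\to1$, which recovers the known result. If $Q\to\infty$, both start at $(1+o(1))dQ/e$. The bounds therefore agree to leading order unless this narrow window of degrees carries a constant fraction of the sum.

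Informally, a sample of size $n$ leaves the degrees above $dQ/e$ unresolved. These decorrelate at distance about $1/(Q\sqrt d)$, a factor $\sqrt d$ below the typical nearest-neighbor distance $1/Q$. The closest pair is at distance $1/Q^2$. The tail can tell all the samples apart as long as $1/Q^2\gg1/(Q\sqrt d)$, that is, as long as $\kappa\ll1$.

Most of the proof goes into showing that nothing is worse than the closest pair. We must exclude larger clusters, and also near-dependencies spread over the whole sample.

## 4 The Concentration Coefficient

**Theorem 2.** *Suppose $\kappa\to\kappa_0\in[0,\infty)$. Let $\eta=\exp(-1/(2e^2\kappa_0))$, with $\eta=0$ if $\kappa_0=0$.*

*(a) For any dot-product kernel and any cut $k$ with $r_k/n\to\infty$, w.h.p. the spectrum of $\mathbf K_{>k}/\mathrm{tr}(\Sigma_{>k})$ lies in $[1-\eta-o(1),\,1+\eta+o(1)]$. Hence, for every $\gamma\ge0$,*

$$\rho_{k,n}\le\frac{1+\eta}{1-\eta}+o(1)=\coth\Big(\frac1{4e^2\kappa_0}\Big)+o(1).$$

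*(b) Let $\kappa_0>0$ and $\gamma=0$. There is a bandwidth $b\sim\kappa_0d^2/e^2$ for which the Gaussian kernel $\exp(-\frac b2\|x-x'\|^2)$ has a cut $k=o(n)$ with $r_k/n\to\infty$, and w.h.p.*

$$\min_{k\le n}\rho_{k,n}\ge\coth\Big(\frac1{4e^2\kappa_0}\Big)-o(1).$$

Without a ridge, $\rho_{k,n}\ge1+n/r_k$ at every cut. So when $\kappa\to0$, the condition $r_k\gg n$ of the independent model is necessary and sufficient for $\rho_{k,n}\to1$, for every dot-product kernel. This needs only $d\ge(2+\varepsilon)\log n/\log\log n$.

For any bounded $\kappa$, part (a) bounds the factors $\rho_{k,n}^2$ and $\rho_{k,n}^3$ in Theorem 2 of Barzilai and Shamir (2023). Part (b) shows that this range cannot be extended, since the lower bound grows like $4e^2\kappa_0$. The obstruction concerns conditioning and bounds that depend on it. We do not claim that the risk itself deteriorates at the threshold.

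## 5 Applications to Common Kernels

The bandwidth in Thm. 2(b) depends on $n$, but fixed kernels have the same threshold. Suppose that

$$h(t)=\sum_{j\ge0}a_jt^j,\qquad a_j\ge0,\qquad \sum_{j\ge y}a_j\sim c_h\,y^{-\nu}\quad(y\to\infty).\tag{2}$$

Condition (2) can be read off from the behavior of $h$ at $1$ by a Tauberian theorem (Bingham et al., 1987, Thm. 8.1.6). The Laplace kernel and ReLU NTKs satisfy $h(1)-h(t)\sim B\sqrt{2-2t}$ for some $B>0$, which gives $\nu=1/2$ and $c_h=B\sqrt{2/\pi}$. ReLU GPKs have $\nu=3/2$. See Bietti and Bach (2021) for these expansions. Define

$$F_\nu(z)=\nu\int_1^\infty(1-e^{-zy})\,y^{-1-\nu}\,dy .$$

**Theorem 3.** *Fix $h$ satisfying (2) with $\nu\in(0,2)$, and let $Q\to\infty$. If $\nu\ge1$, assume also that $n\le d^{Ad}$ for a fixed $A$. Then $\mathrm{tr}(\Sigma_{>n})\sim c_h(dQ^2/e^2)^{-\nu}$, and w.h.p.*

$$\mu_n(\mathbf K)=(1+o(1))\;F_\nu\Big(\frac1{2e^2\kappa}\Big)\,\mathrm{tr}(\Sigma_{>n}).$$

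*For $\gamma=0$, w.h.p. $\min_{k\le n}\rho_{k,n}$ is $O(1)$ if $\kappa$ is bounded, and it tends to infinity if $\kappa\to\infty$.*

As $z\to\infty$, $F_\nu(z)\to1$. As $z\to0$, $F_\nu(z)\sim\Gamma(1-\nu)z^\nu$ for $\nu<1$, and $F_\nu(z)\sim\frac{\nu}{\nu-1}z$ for $\nu>1$. For the NTK and the Laplace kernel,

$$F_{1/2}(z)=1-e^{-z}+\sqrt{\pi z}\,\mathrm{erfc}(\sqrt z).$$

The resulting orders of magnitude compare with (1) as follows.

| Kernel | $\mathrm{tr}(\Sigma_{>n^2})$, the order of (1) | $\mu_n(\mathbf K)$ for $\kappa\le1$ | $\mu_n(\mathbf K)$ for $\kappa\ge1$ |
|---|---|---|---|
| NTK, Laplace | $d^{-1/2}Q^{-2}$ | $d^{-1/2}Q^{-1}$ | $Q^{-2}$ |
| GPK | $d^{-3/2}Q^{-6}$ | $d^{-3/2}Q^{-3}$ | $d^{-1/2}Q^{-5}$ |

The factor $n^a$ lost by Barzilai and Shamir equals $Q^{2\nu}$ here. Below the threshold, all of it can be recovered. Above the threshold, only $\sqrt d$ of it can be recovered for the NTK, so their power of $n$ is correct. For the GPK, that power improves from $n^{-6/(d-1)}$ to exactly $n^{-5/(d-1)}$.

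## 6 Consequences for Neural Networks

Consider an infinitely wide network in the kernel regime, trained by gradient flow on $\frac1{2n}\sum_i(f(x_i)-y_i)^2$. At time $t$, its residual has been multiplied by $e^{-t\mathbf K/n}$. The time needed to shrink every possible residual by a factor $e$ is therefore $n/\mu_n(\mathbf K)$. For a ReLU network with $Q\to\infty$, Thm. 3 gives

$$\frac n{\mu_n(\mathbf K)}\sim\frac{\sqrt{\pi d/2}}{eB}\,n^{1+\frac1{d-1}}\quad(\kappa\to0),\qquad \frac n{\mu_n(\mathbf K)}\sim\frac1B\,n^{1+\frac2{d-1}}\quad(\kappa\to\infty).$$

Below the threshold, this time is determined by the population spectrum. Above it, this is the time needed to separate the two closest inputs.

## A Concentration Bounds

Write $t_{ij}=x_i^\top x_j$ and $s_{ij}=\sqrt{1-t_{ij}^2}$. The quantity $s_{ij}$ is a metric on lines through the origin, and $1-|t_{ij}|\ge s_{ij}^2/2$. By passing to subsequences, we may always assume that $Q$ is bounded or that $Q\to\infty$. Eventually $D\le n^{1/4}$. If $n\le d^{Ad}$, then $Q\le d^{2A}$ and $D\le d^{O(1)}$.

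We use Lemma 1 of Oliveira (2010), which holds in a separable Hilbert space. If $Y_1,\dots,Y_M$ are i.i.d. with $\|Y_1\|^2\le R$ and $\|\mathbb E Y_1Y_1^\top\|\le1$, then

$$\mathbb P\Big(\Big\|\tfrac1M\textstyle\sum_iY_iY_i^\top-\mathbb EY_1Y_1^\top\Big\|\ge t\Big)\le(2M)^2\exp\Big(-\dfrac{Mt^2}{R(16+8t)}\Big).\tag{3}$$

**Lemma 1 (Close points).**

*(i) $\mathbb P(s_{12}\le u)\le u^{d-1}$.*

*(ii) Fix $w\ge1$. Among $M$ uniform points, with probability at least $1-1/d$, all distinct $i,j_1,\dots,j_w$ satisfy $\prod_l s_{ij_l}\ge(dM)^{-(w+1)/(d-2)}$.*

*(iii) If $Q\to\infty$, then w.h.p. some pair among the first $\lfloor n/2\rfloor$ points has $1-t_{ij}\le(1+o(1))Q^{-4}/2$.*

*Proof.* The variable $s_{12}^2$ is $\mathrm{Beta}(\frac{d-1}2,\frac12)$. It stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$, which gives (i).

By (i), $\mathbb E s_{12}^{-(d-2)}\le d-1$. The $s_{ij_l}$ are independent, so by Markov's inequality a given tuple violates (ii) with probability at most $d^w(dM)^{-(w+1)}$. There are at most $M^{w+1}$ tuples.

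For (iii), the Beta density gives $\mathbb P(s_{12}\le u,\ t_{12}\ge0)\ge u^{d-1}/(2d)$ for $u\le1$. Take $u=d^{2/(d-1)}Q^{-2}$. The expected number of such pairs is $\Omega(d)$, and the events are pairwise independent. Chebyshev's inequality finishes the proof. ∎

The next lemma reduces the spectrum to that of small submatrices. Unlike coherence bounds such as Tropp's (2008), it allows nearly parallel pairs. The proof lets a random matrix act on vector-valued polynomials of low degree. This is the method of Bandeira et al. (2026), applied here to Bernoulli selectors.

**Lemma 2 (Small submatrices suffice).** *Let $H$ be a dot-product kernel with $H(x,x)=1$ and largest eigenvalue $1/r$. Put $\zeta=n/r+(\log n)/D$. Let $G$ be its matrix on $M=nD$ uniform points. Suppose that w.h.p. every principal submatrix of $G$ of size at most $D+1$ has spectrum in a deterministic interval $[a_-,a_+]$, with $a_-\ge0$. Then w.h.p. its matrix $\mathbf H$ on $n$ points satisfies*

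$$\sqrt{a_-}-C\sqrt{a_+\zeta}\le\sqrt{\mu_n(\mathbf H)}\le\sqrt{\mu_1(\mathbf H)}\le\sqrt{a_+}+C\sqrt{a_+\zeta},$$

*where $C$ is an absolute constant.*

*Proof.* Let $u_1,\dots,u_M$ be the feature vectors, and let $q=1/D$. Apply (3) with $Y_i=\sqrt{n/\zeta}\,u_i$ and $t=50$. Since $M/R=D\zeta\ge\log n$, w.h.p. $q\|G\|\le51\zeta$. Fix $M$ points for which this bound and the hypothesis both hold.

Let $\xi_1,\dots,\xi_M$ be independent Bernoulli($q$) variables, let $I=\{i:\xi_i=1\}$, and let $G_I$ be the corresponding principal submatrix. Put $\chi_i=(\xi_i-q)/\sqrt{q(1-q)}$ and $\chi_S=\prod_{i\in S}\chi_i$.

Let $\mathcal V$ be the space of random vectors $f(\xi)\in\mathbb R^M$ supported on $I$, with squared norm $\mathbb E\|f\|^2$. The vectors $q^{-1/2}\xi_i\chi_Se_i$ with $i\notin S$ form an orthonormal basis. Let $\mathcal V_j$ be the span of those with $|S|\le j$. The operator $Z:f\mapsto G_If$ is self-adjoint on $\mathcal V$. It maps $\mathcal V_j$ into $\mathcal V_{j+1}$, because $(Zf)_l=\xi_l\sum_iG_{li}f_i$.

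Take a unit vector $f\in\mathcal V_D$ with coefficients $c_{i,S}$. Then $\langle f,Zf\rangle=\mathbb E\|\sum_if_iu_i\|^2$. Since $q^{-1/2}\xi_i=\sqrt q+\sqrt{1-q}\,\chi_i$,

$$\sum_if_iu_i=\sqrt q\sum_S\chi_S\sum_{i\notin S}c_{i,S}u_i+\sqrt{1-q}\sum_{|T|\le D+1}\chi_T\sum_{i\in T}c_{i,T\setminus i}\,u_i .$$

The $\chi_S$ are orthonormal. So the first term has mean square at most $q\|G\|$, and the second has mean square in $[(1-q)a_-,a_+]$. The compression of $Z$ to $\mathcal V_D$ therefore has spectrum in $[\alpha^2,\beta^2]$, where

$$\alpha=\big(\sqrt{(1-q)a_-}-\sqrt{51\zeta}\big)_+,\qquad\beta=\sqrt{a_+}+\sqrt{51\zeta}.$$

Let $c$ and $\varrho$ be the center and radius of this interval. Starting from $\xi_ie_i\in\mathcal V_0$, the first $D$ applications of $Z-c$ stay in $\mathcal V_D$. Hence

$$\mathbb E\,\mathrm{tr}(G_I-c)^{2D}=\sum_i\|(Z-c)^D\xi_ie_i\|_{\mathcal V}^2\le n\varrho^{2D}.$$

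Let $\varepsilon=4(\log n)/D\le1$. By Markov's inequality, $\|G_I-c\|\le(1+\varepsilon)\varrho$ except with probability $n^{-3}$.

The mode of $|I|$ is $n$, so $\mathbb P(|I|=n)\ge1/(M+1)$. Conditionally on $|I|=n$, the failure probability is thus $O(1/n)$. Averaged over the $M$ points, the conditional law of $G_I$ is that of $\mathbf H$. So w.h.p. the spectrum of $\mathbf H$ lies in $[\alpha^2-\varepsilon\beta^2,(1+\varepsilon)\beta^2]$. Take square roots and use $q\le\zeta$, $\varepsilon\le\min(1,4\zeta)$ and $a_-\le1\le a_+$. ∎

## B The Smallest Eigenvalue: Proofs for Sec. 3

### B.1 Proof of Thm. 1

The proof uses Lemmas 3, 4 and 6 of Sec. B.2.

**Lower bound.** Discard the degrees with $N_\ell<nD$, which can only decrease $\mu_n(\mathbf K)$. If nothing remains, the bound is trivial. Otherwise normalize the rest so that $\sum\hat\sigma_\ell=1$.

The largest eigenvalue of this kernel is at most $1/(nD)$, so $\zeta\le2(\log n)/D=o(Q^{-4})$. By Lemma 6(i), the hypothesis of Lemma 2 holds with

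$$a_-=(1-o(1))\sum_\ell\hat\sigma_\ell g_\ell\ge Q^{-4}/3,\qquad a_+=O(1).$$

Thus $a_+\zeta=o(a_-)$, and Lemma 2 gives the bound.

**Upper bound.** Let $k$ be the largest cut with $k\le n/D$, and let $\tau=\mathrm{tr}(\Sigma_{>k})$. Let $U$ be the sum in the upper bound, so that $U\ge\tau Q^{-4}/2$.

Suppose first that $Q$ is bounded. Restricting $\mathbf K$ to the null space of $\mathbf K_{\le k}$ and taking the trace gives $\mu_n(\mathbf K)\le n\tau/(n-k)$. This is $(1+o(1))U$ by Lemma 6(iii).

Now suppose $Q\to\infty$. Let $x,x'$ be the closest pair among the first $\lfloor n/2\rfloor$ points. By rotation invariance, each of them is uniform, and they are independent of the remaining $n'\ge n/2$ points. Let $\psi(z)\in\mathbb R^k$ list the first $k$ harmonics, so that $\|\psi(z)\|^2=k$. Let $\Psi\in\mathbb R^{n'\times k}$ be their matrix on the remaining points, and let $\mathbf K'$ be the tail kernel matrix on those points.

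Since $n'/k\ge\frac12\log^2n$, (3) shows that the event $\mathcal E=\{\Psi^\top\Psi\succeq\frac n4I\}$ holds w.h.p. On $\mathcal E$, define weights on the remaining points by $w(z)=\Psi(\Psi^\top\Psi)^{-1}\psi(z)$, and set

$$v=(e_x-w(x))-(e_{x'}-w(x'))\in\mathbb R^n .$$

Then $\|v\|^2\ge2$ and $\mathbf K_{\le k}v=0$. By the triangle inequality in feature space,

$$\sqrt{v^\top\mathbf Kv}\le\Big(2\sum_{N_{\le\ell}>n/D}\hat\sigma_\ell\big(1-P_\ell(x^\top x')\big)\Big)^{1/2}+\sum_{z\in\{x,x'\}}\sqrt{w(z)^\top\mathbf K'w(z)} .$$

By Lemmas 1(iii), 3 and 4, the first term is at most $(1+o(1))\sqrt{2U}$ w.h.p.

For the other terms, harmonics of different degrees are orthogonal. So only the diagonal of $\mathbf K'$ contributes to $\mathbb E\,\mathrm{tr}(\Psi^\top\mathbf K'\Psi)$, which equals $n'k\tau$. Using $\mathbb E\psi(z)\psi(z)^\top=I$,

$$\mathbb E\big[1_{\mathcal E}\,w(z)^\top\mathbf K'w(z)\big]\le\frac{16}{n^2}\,n'k\tau\le\frac{16\tau}D=o(U).$$

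By Markov's inequality, w.h.p. $\mu_n(\mathbf K)\le v^\top\mathbf Kv/2\le(1+o(1))U$. ∎

### B.2 Lemmas for the Eigenvalue Bounds

From here on, $J=dQ^2/e^2$.

**Lemma 3 (Counting harmonics).** *Let $Q\to\infty$ and $|\log(n'/n)|=O(\log d)$. The first degree with $N_{\le\ell}\ge n'$ satisfies $\ell\sim dQ/e$ and $m_\ell\sim J$. If $n\le d^{Ad}$, so does the first degree with $N_\ell\ge n'$.*

*Proof.* The formula $N_{\le\ell}=\binom{\ell+d-1}{d-1}+\binom{\ell+d-2}{d-1}$ gives

$$\frac{\ell^{d-1}}{(d-1)!}\le N_{\le\ell}\le\frac{2(\ell+d)^{d-1}}{(d-1)!},\qquad\frac{\ell^{d-2}}{(d-2)!}\le N_\ell\le N_{\le\ell}.$$

Take roots and apply Stirling's formula. For the last claim, note that $n^{1/(d-2)}\sim Q$ when $n\le d^{Ad}$. ∎

**Lemma 4 (Gegenbauer polynomials).** *Let $d\ge16$, $\ell\ge1$ and $t\in[0,1]$. Put $y=m_\ell(1-t)$ and $Y=\sqrt{\min(\ell,d)/3}$. Then:*

*(i) $-e^{-Y}\le P_\ell(t)\le\max(e^{-y},e^{-Y})$.*

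*(ii) If $y\le Y/2$, then $P_\ell(t)\ge\exp(-y-y^2/Y^2)$.*

*(iii) $|P_\ell(t)|\le\sqrt{t^2+1/(d-1)}$.*

*In particular, as $Y\to\infty$, both $1-P_\ell(t)$ and $1-|P_\ell(t)|$ equal $(1+o(1))(1-e^{-y})$, uniformly in $t$.*

*Proof.* Write $P=P_\ell$ and $m=m_\ell\ge\ell$. The Gegenbauer equation is $(1-t^2)P''-(d-1)tP'+(d-1)mP=0$. Differentiating it at $t=1$ gives

$$P''(1)=\tfrac{d-1}{d+1}\,m(m-1).\tag{4}$$

Let $z_1>\dots>z_\ell$ be the zeros of $P$, and put $v_j=1/(1-z_j)$. Then $P(t)=\prod_j(1-v_j(1-t))$, and

$$\sum_jv_j=m,\qquad\sum_jv_j^2=m^2-P''(1)=\frac{m(2m+d-1)}{d+1}\le\frac{m^2}{Y^2}.$$

If $y\le Y/2$, then every $v_j(1-t)\le1/2$. The inequality $\log(1-u)\ge-u-u^2$ on $[0,1/2]$ gives (ii).

For $t\ge z_1$, the product gives $0\le P(t)\le e^{-y}$. For $0\le t\le z_1$, we use Sonin's function (Szegő, 1939, §7.3),

$$W=P^2+\frac{(1-t^2)P'^2}{(d-1)m},\qquad W'=\frac{2(d-2)\,tP'^2}{(d-1)m}\ge0 .$$

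Put $y_1=m/v_1\ge\max(1,Y)$. Then $P'(z_1)=v_1\prod_{j\ge2}(1-v_j/v_1)\le v_1e^{1-y_1}$, so

$$P(t)^2\le W(z_1)\le\frac{2e^{2-2y_1}}{(d-1)y_1}\le e^{-2Y}.$$

This proves (i).

Laplace's formula states that $P(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^\ell$, where $\omega$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. The base has modulus at most one and $\mathbb E\omega^2=1/(d-1)$, which gives (iii).

For the last claim, use (i) and (ii) when $y\le\sqrt Y$. When $y>\sqrt Y$, both $|P(t)|$ and $e^{-y}$ are $o(1)$. ∎

The next proof builds Lagrange functions as a bump times vanishing factors, a device familiar from super-resolution (Li and Liao, 2021).

**Lemma 5 (Clusters).** *Fix $w\ge2$. Let $\ell\ge d$ and $m=m_\ell\le d^{O(1)}$, with $d$ large. If $x_0,\dots,x_w$ have pairwise angles in $(0,\pi/4]$, then the smallest eigenvalue of $[P_\ell(t_{ij})]$ is at least*

$$c_w\min_i\prod_{j\ne i}\min(1,ms_{ij}^2).$$

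*Proof.* Constants may depend on $w$. The points lie on a great subsphere $\mathbb S^w$, on which $P_\ell$ is again a dot-product kernel. Its eigenvalue there at degree $p\equiv\ell\pmod2$ is $\mathbb E[P_\ell(t)\tilde P_p(t)]$. Here $\tilde P_p$ is the Gegenbauer polynomial of $\mathbb S^w$, and $t$ is the absolute value of a coordinate of a uniform point on $\mathbb S^w$.

The density of $1-t$ at $u$ is of order $u^{w/2-1}$. Markov's polynomial inequality gives $0\le1-\tilde P_p(t)\le\min(2,p^2(1-t))$. By Lemma 4(i) and (ii), the eigenvalue is therefore at least

$$c\,m^{-w/2}-Cp^2m^{-w/2-1}-3e^{-\sqrt{d/3}}.$$

For a small constant $c'$ and all such $p\le R:=c'\sqrt m$, this is at least $\frac c2m^{-w/2}$. So every polynomial $f$ of degree at most $R$ with the parity of $\ell$ has squared RKHS norm at most $Cm^{w/2}\|f\|^2_{L^2(\mathbb S^w)}$.

Fix $i$. The polynomials of degree at most $R/2$ with that parity form a rotation-invariant space of dimension $\Omega(m^{w/2})$. Its normalized reproducing kernel at $x_i$ is a function $f_i$ with $f_i(x_i)=1$ and $\|f_i\|_{L^2}^2=O(m^{-w/2})$.

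For $j\ne i$, choose coordinates in which $x_j=e_1$ and $x_i=e_1\cos\varphi+e_2\sin\varphi$. Let $q\ge2$ be the largest even integer not exceeding $\min(R/(2w),\pi/(2\varphi))$, and put

$$f_j(x)=\frac{\mathrm{Im}\,(x^{(1)}+\mathrm ix^{(2)})^q}{\sin(q\varphi)} .$$

This even polynomial vanishes at $x_j$ and equals one at $x_i$. It also satisfies $\sup f_j^2\le C/\min(1,ms_{ij}^2)$.

The product $f=\prod_{j=0}^wf_j$ has degree at most $R$, has the parity of $\ell$, and satisfies $f(x_j)=\delta_{ij}$. For any $v\in\mathbb R^{w+1}$, the Cauchy–Schwarz inequality in the RKHS gives

$$v_i^2=\Big(\sum_jv_jf(x_j)\Big)^2\le\frac{C\;v^\top[P_\ell(t_{jl})]v}{\prod_{j\ne i}\min(1,ms_{ij}^2)} .$$

Summing over $i$ finishes the proof. ∎

**Lemma 6 (Small submatrices).** *Let $n\le d^{Ad}$, and draw $M=nD$ uniform points. W.h.p. the following hold uniformly over all degrees with $N_{\le\ell}\ge n/D^2$ and all sets $T$ of at most $D+1$ points.*

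*(i) The spectrum of $[P_\ell(t_{ij})]_{i,j\in T}$ lies in $[(1-o(1))g_\ell,\ O(1)]$.*

*(ii) If $\kappa\to\kappa_0<\infty$, it lies in $[1-\eta-o(1),\,1+\eta+o(1)]$.*

*(iii) If $Q$ is bounded, then $g_\ell\to1$.*

*Proof.* Put $w_0=\lceil4A\rceil+2$ and $Q_+=(dM)^{1/(d-2)}\sim Q$. We work on the event that Lemma 1(ii) holds for all $w\le w_0$. In particular, $s_{ij}\ge Q_+^{-2}$ for all $i\ne j$. Note that $N_{\le\ell}\ge\sqrt n$, so $\ell\ge1$.

**Case 1: $Q$ is bounded.** Here $D=O(\log^2n)=O(d^2)$, and both $t_n$ and all $|t_{ij}|$ are bounded away from one.

If $\ell\ge\log^3d$, Lemma 4(i) makes all off-diagonal entries $d^{-\omega(1)}$, and also $t_n^{m_\ell}\to0$.

If $\ell<\log^3d$, then $\sqrt n\le N_{\le\ell}\le(d+1)^\ell$ forces $\log n=O(\log^4d)$. So $D$ is polylogarithmic in $d$, and both $t_n^2$ and $t_{ij}^2$ are at most $1-Q_+^{-4}=O(\log^4d/d)$. By Lemma 4(iii), the off-diagonal entries are $O(\log^2d/\sqrt d)$.

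In both subcases the off-diagonal entries are $o(1/D)$ and $g_\ell\to1$. This proves all three claims.

**Case 2: $Q\to\infty$.** By Lemma 3, $\ell\ge d$ and $m:=m_\ell\ge(1-o(1))J$. Also $g_\ell\sim1-\exp(-mQ^{-4}/2)$.

Join $i,j\in T$ by an edge if $ms_{ij}^2\le\log^2d$. By Lemma 4(i), entries between different components are $d^{-\omega(1)}$. Deleting them moves the eigenvalues by $d^{-\omega(1)}=o(g_\ell)$, so it suffices to treat each component.

Consider a connected set of $w+1$ points, with $2\le w\le w_0$. By the triangle inequality, all its pairs have $ms_{ij}^2\le(w\log d)^2$. For each of its points $i$, Lemma 1(ii) gives

$$(w\log d)^{2w}\ \ge\ \prod_{j\ne i}ms_{ij}^2\ \ge\ m^wQ_+^{-2w-2}\ \ge\ (d/10)^{w-1}\,mQ^{-4}.\tag{5}$$

Since $mQ^{-4}\ge Q^{-2}\ge d^{-4A}$, this is impossible for $w=w_0$. So components have at most $w_0$ points, which bounds their largest eigenvalue by $w_0$.

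A singleton has eigenvalue one. A pair has eigenvalues $1\pm|P_\ell(t_{ij})|$. Since $1-|t_{ij}|\ge Q_+^{-4}/2$, Lemma 4 gives $1-|P_\ell(t_{ij})|\ge(1-o(1))g_\ell$.

For a component of $w+1\ge3$ points, (5) implies $m\le Q^4\le d^{8A}$. Replacing points by their antipodes conjugates the matrix by a diagonal sign matrix, so we may assume that all angles are $o(1)$. By Lemma 5 and (5), the smallest eigenvalue is at least

$$c_w(w\log d)^{-2w}\,(d/10)\,mQ^{-4}\ \ge\ mQ^{-4}\ \ge\ g_\ell .$$

This proves (i).

For (ii), $mQ^{-4}\ge(1-o(1))/(e^2\kappa)$ is bounded below. So (5) excludes components of three or more points, and $g_\ell\ge1-\eta-o(1)$. The estimate for pairs then gives the claim. ∎

## C The Concentration Coefficient: Proofs for Sec. 4

### C.1 Proof of Thm. 2

**(a)** The kernel $H=K_{>k}/\mathrm{tr}(\Sigma_{>k})$ is a convex combination of the $P_\ell$, with weights at most $N_\ell/r_k$. The degrees with $N_{\le\ell}<n/D^2$ have total weight at most $n/(r_kD^2)$. They contribute $o(1)$ in norm to any submatrix of size at most $D+1$.

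Lemma 6(ii) handles the other degrees, since eventually $n\le d^d$. So Lemma 2 applies with $a_\pm=1\pm(\eta+o(1))$ and $\zeta\to0$. This gives the spectral bound. The bound on $\rho_{k,n}$ follows because $n\|\Sigma_{>k}\|=o(\mathrm{tr}(\Sigma_{>k}))$, and a ridge only decreases the ratio.

**(b)** Let $L$ be the first degree with $N_{\le L}\ge n$, and take $b=(1+d^{-1/4})m_L$. By Lemma 3, $b\sim J\sim\kappa_0d^2/e^2$.

The kernel $e^{-b(1-t)}$ is a Poisson($b$) mixture of the monomials $t^j$. By Lemma 7 below, under the weights $\hat\sigma_\ell$ the variable $m_\ell$ has mean $b$ and variance $b+2b^2/(d-1)$. Chebyshev's inequality gives

$$\sum_{\ell\le L}\hat\sigma_\ell=O(d^{-1/2}).\tag{6}$$

The eigenvalues $\sigma_\ell$ are proportional to the Bessel functions $I_{\ell+d/2-1}(b)$ (Minh et al., 2006), so they decrease with $\ell$. By (6), the largest $n$ of them sum to $O(d^{-1/2})$. Hence the number $k$ of eigenvalues above $d^{-1/4}/n$ is $O(d^{-1/4}n)$. This $k$ is a cut, and $r_k\ge(1-o(1))d^{1/4}n$.

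For every $k\le n$, the Cauchy–Schwarz inequality and (6) give $\sup|K_{\le k}|=O(d^{-1/2})$. By Lemma 1(iii), w.h.p. some pair has

$$K(x_i,x_j)\ge\exp\big(-(1+o(1))JQ^{-4}/2\big)=\eta-o(1).$$

Testing $\mathbf K_{>k}$ on $e_i\pm e_j$ gives $\mu_1(\mathbf K_{>k})\ge1+\eta-o(1)$ and $\mu_n(\mathbf K_{>k})\le1-\eta+o(1)$, simultaneously for all $k\le n$. ∎

### C.2 A Lemma on Monomials

**Lemma 7.** *Write $t^j=\sum_\ell\pi_{j,\ell}P_\ell(t)$. Then $\pi_j$ is a probability distribution, under which $m_\ell$ has mean $j$ and variance $2j(j-1)/(d-1)$.*

*Proof.* The coefficients are non-negative because $(x^\top x')^j$ is positive semidefinite. Evaluate the identity and its first two derivatives at $t=1$, and use (4). ∎

## D Common Kernels: Proofs for Sec. 5

We prove Thm. 3 in four steps. Let $L$ be the first degree with $N_{\le L}\ge n$, and put $u=-\log t_n\sim Q^{-4}/2$. Then $uJ\sim1/(2e^2\kappa)$.

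**The tail.** Let

$$T(y)=\sum_{\ell:\,m_\ell\ge y}\hat\sigma_\ell=\sum_ja_j\,\pi_j(m_\ell\ge y).$$

Fix $\varepsilon\in(0,1)$, and apply Chebyshev's inequality with Lemma 7. For $j\ge(1+\varepsilon)y$, the probability $\pi_j(m_\ell\ge y)$ is $1-O(1/(\varepsilon^2d))$. For $j\le(1-\varepsilon)y$, it is $O(j^2/(\varepsilon^2dy^2))$. Since $\nu<2$, (2) gives $\sum_{j\le y}j^2a_j=O(y^{2-\nu})$. Therefore

$$T(y)\sim c_hy^{-\nu}\qquad\text{as }y,d\to\infty.\tag{7}$$

Since $T(m_{L+1})\le\mathrm{tr}(\Sigma_{>n})\le T(m_L)$, Lemma 3 gives $\mathrm{tr}(\Sigma_{>n})\sim c_hJ^{-\nu}$.

**The range $n\le d^{Ad}$.** By Lemma 3, each sum in Thm. 1 runs over $m_\ell\ge J'$ for some $J'\sim J$. By summation by parts and (7), it equals

$$(1-e^{-uJ'})T(J')+\int_{J'}^\infty ue^{-uy}T(y)\,dy\ \sim\ c_hJ^{-\nu}F_\nu(uJ').$$

The function $F_\nu$ is increasing and concave with $F_\nu(0)=0$. So $F_\nu(uJ')\sim F_\nu(1/(2e^2\kappa))$, as required.

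**The range $n>d^d$, for $\nu<1$.** Here $\kappa\to\infty$, and the claim becomes $\mu_n(\mathbf K)\sim c_h\Gamma(1-\nu)u^\nu$. By (2), the right side is asymptotic to $h(1)-h(t_n)=\sum_ja_j(1-e^{-uj})$. The upper bound follows from Lemma 1(iii), by testing on $e_i-e_j$.

For the lower bound, let $s_{i,(l)}$ be the $l$-th smallest of the $s_{ij}$ with $j\ne i$. By Lemma 1(i), $\mathbb P(s_{i,(l)}\le s)\le(ens^{d-1}/l)^l$. Choose $s^{d-1}=l\,n^{-1-1/l}/(ed)$ and take a union bound. With probability at least $1-1/(d-1)$, for all $i$ and $l$,

$$s_{i,(l)}^2\ge(1-o(1))\,l^{2/(d-1)}\,Q^{-2-2/l}.$$

Fix $\varepsilon>0$ and let $j\ge\varepsilon Q^4$. Consider a row of the kernel matrix of $t^j$, and use $|t|^j\le e^{-j(1-t^2)/2}$. In absolute value, its $l$-th largest off-diagonal entry is at most:

- $e^{-(1-o(1))uj}$, for $l=1$;
- $e^{-\varepsilon Q/3}$, for $2\le l\le Q^2$;
- $l^{-\varepsilon\kappa/3}$, for $l>Q^2$, because $Q^{-2/l}\ge1/2$ and $l^{2/(d-1)}\ge2(\log l)/d$.

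The entries with $l\ge2$ sum to $o(1)$. By Gershgorin's theorem, this matrix has smallest eigenvalue at least $(1-o(1))(1-e^{-uj})$, uniformly in $j\ge\varepsilon Q^4$.

Sum these bounds with weights $a_j$. The omitted part of $\sum_ja_j(1-e^{-uj})$ is at most $u\sum_{j<\varepsilon Q^4}ja_j=O(\varepsilon^{1-\nu}u^\nu)$. Letting $\varepsilon\to0$ gives the lower bound.

**The concentration coefficient.** For every $k\le n$, we have $\mu_1(\mathbf K_{>k})\ge K_{>k}(x_1,x_1)\ge T(m_{L+1})$ and $\mu_n(\mathbf K_{>k})\le\mu_n(\mathbf K)$. Hence w.h.p.

$$\min_{k\le n}\rho_{k,n}\ge\frac{1-o(1)}{F_\nu(1/(2e^2\kappa))},$$

which diverges if $\kappa\to\infty$.

If $\kappa$ is bounded, take $k=N_{\le L-1}$. For the kernel $t^j$, Rodrigues' formula gives $\sigma_{\ell+2}=\frac{j-\ell}{j+\ell+d}\,\sigma_\ell$. So $\sigma_{\ell+2}\le\sigma_\ell$ for $h$ as well, and $\|\Sigma_{>k}\|=\sigma_{L'}$ for some $L'\in\{L,L+1\}$.

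Let $L_0$ be the first degree with $N_{\le L_0}\ge n/2$. Since $N_\ell$ increases with $\ell$, the degrees in $[L_0,L']$ with the parity of $L'$ contain at least $n/4$ harmonics. Each of them has eigenvalue at least $\sigma_{L'}$. By (7) and Lemma 3,

$$\frac n4\,\|\Sigma_{>k}\|\le T(m_{L_0})-T(m_{L+2})=o(\mathrm{tr}(\Sigma_{>k})).$$

Thus $r_k/n\to\infty$, and Thm. 2(a), applied along subsequences on which $\kappa$ converges, gives $\rho_{k,n}=O(1)$. ∎
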